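\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tdr}{T_{\mathrm{drift}}}
\newcommand{\Tdi}{T_{\mathrm{diff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\title{Black-Box Privacy: The Last Iterate of Zeroth-Order Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private zeroth-order methods move along a random direction and add noise only to the scalar length of the step. We prove that the privacy loss of their last iterate stops growing with the number of iterations. The only earlier zeroth-order result of this kind requires additional isotropic noise and a smooth loss. Ours holds for every convex Lipschitz loss on a bounded domain, smooth or not, for every batch size, and already with two function evaluations per example. It matches the known bound for noisy SGD on smooth convex losses, and lowers the best known zeroth-order saturation level of $\eps^2$ by a factor $\sqrt d$ in dimension $d$. Under mild conditions on the parameters, a lower bound shows that it is optimal up to a constant when the privacy loss is large, and up to a factor $\log(1/\delta)$ otherwise. The proof is a stability argument for two runs that share their random directions. It rests on the fact that Gaussian central differences of a convex Lipschitz function are co-coercive in mean square, even when the function is not differentiable. We also treat weight decay and weakly convex losses.
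\end{abstract}
\noindent\textbf{Keywords:} Differential Privacy, Zeroth-Order Optimization, Amplification by Iteration

\section{Introduction}

Zeroth-order methods train a model from loss values alone, and their small memory footprint has made them a practical way to fine-tune large models~\cite{malladi}. They are also easy to privatize. The search direction does not depend on the data, so it is enough to perturb one scalar per direction, as in DPZero~\cite{dpzero} and DP-ZO~\cite{tang}. Both methods are analyzed by composition, which charges for every iterate although only the last one is released. The resulting bound diverges with the number of iterations $T$. In this paper we show that for convex losses on a bounded domain the true privacy loss saturates, and we identify the level at which it does.

For gradient methods with isotropic noise, this phenomenon is well understood. Feldman et al.~\cite{feldman} introduced privacy amplification by iteration, and Chourasia et al.~\cite{chourasia} obtained convergent bounds under strong convexity. Altschuler and Talwar~\cite{at22} proved that on smooth convex $L$-Lipschitz losses, with $n$ examples, step size $\eta$ and a domain of diameter $D$, only the last $Dn/(\eta L)$ iterations have to be paid for. Later work gives sharper constants~\cite{bok} and covers nonconvex losses and H\"older gradients~\cite{asoodeh,chienli}. Nondifferentiable losses have resisted these techniques. Bravo et al.~\cite{bravo} optimized the argument exactly for noisy subgradient descent, and found an additional term that does not decay with $n$. The remedies suggested in~\cite{feldman,at22} use gradients of a Gaussian convolution of the loss, or proximal steps.

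Much less is known without gradients. Gupta et al.~\cite{gupta} showed that the random directions alone do not give worst-case privacy; see~\cite{wangtang} for positive results in a distributed model. The closest work to ours is by Chien et al.~\cite{chien}, who address the problem of amplification by iteration for zeroth-order methods and identify two obstacles: the noise has low rank, and the update is not non-expansive almost surely. They obtain the first convergent bound by adding isotropic noise to the algorithm. Without that noise their bound reduces to composition. Their general result is a numerical accountant for smooth losses. Its closed form also requires strong convexity and a number of directions at least of the order of the squared condition number. This leaves open whether the scalar-noise method has convergent privacy loss, and what the correct level is.

We approach these questions through the stability analysis of Nikolakakis et al.~\cite{nikolakakis}, who extended the generalization bounds of Hardt et al.~\cite{hardt} to zeroth-order search. They run two copies of the algorithm with the same directions, and apply the variance bound of the estimator to the \emph{difference} of the two gradients. The estimation error then scales with the distance between the copies. Their recursion assumes smoothness and lets the distance grow by a constant factor at each step. Recent stability analyses of zeroth-order methods include~\cite{zeng}, for smooth minimax problems, and~\cite{song}, for linearized dynamics. We show that convexity absorbs this estimation error, with no smoothness at all. One copy can then be steered onto the other using only the scalar noise.

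\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for the projection onto the domain, and $\TV$ for total variation distance. The vector $U\sim\mathcal N(0,I_d)$ is standard Gaussian. The letters $c,C$ denote positive absolute constants that may change from line to line; numbered constants are fixed. The step size is $\eta$, the noise level is $\sigma$, the batch size is $m$, the number of directions per step is $K$, and the smoothing radius is $\mu$. Two time scales appear throughout:
\[
\Tdr\triangleq\frac{Dn}{\eta L},\qquad \Tdi\triangleq\frac{D^2}{\eta^2\sigma^2}.
\]
They are the times that one example, and the noise, need to move the iterate across the domain.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
\multicolumn{3}{|c|}{Last-Iterate Privacy: Number of Iterations Paid For}\\
\hline\hline
Algorithm & Loss & Effective horizon $H$\\
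\hline
Noisy SGD~\cite{at22} & smooth, convex & $\min\{T,\Tdr\}$\\
Noisy SGD~\cite{bravo} & convex & $\min\{T,\Tdr+n^2\log\Tdr\}$\\
\hline
ZO, scalar noise~\cite{dpzero,tang} & any & $T$ (up to logarithms)\\
ZO, added isotropic noise~\cite{chien} & smooth, strongly convex & $\min\{dT,\sqrt d\,\Tdr\}$\\
\hline\hline
ZO, scalar noise (Thm.~\ref{thm:convex}) & convex & $\min\{T,\Tdr,\Tdi\log(1/\delta)\}$\\
ZO, scalar noise (Thm.~\ref{thm:convex}) & convex, weight decay $\gamma$ & $\min\{T,\ell/(\eta\gamma)\}$\\
ZO, scalar noise (Thm.~\ref{thm:weak}) & $\nu$-weakly convex & $\Tdr+\eta\nu\Tdr^2$\\
\hline
Lower bound (Thm.~\ref{thm:lower}) & linear & $\min\{T,\Tdr,\Tdi\}$\\
\hline
\end{tabular}
\caption{All losses are $L$-Lipschitz and ``ZO'' stands for zeroth-order. With $\rho=HL^2/(n\sigma)^2$, the upper bounds read $\eps\lesssim\rho+\sqrt{\rho\log(1/\delta)}$ and the lower bound reads $\eps\gtrsim\rho+\sqrt\rho$. Every method is scaled so that its mean step is $\eta$ times a gradient and its added noise has covariance $\eta^2\sigma^2I_d$. Our upper bounds are shown without the additive term $\Gamma\ell=\tilde O(1+d/K)$; see~\eqref{eq:defs}.}
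\label{table}
\end{table}

\subsection{Contributions}
Table~\ref{table} compares our results with earlier bounds.
\begin{itemize}
\item We prove a privacy bound that does not grow with $T$ for the last iterate of the scalar-noise method, for all convex Lipschitz losses, all $K\ge1$ and all batch sizes. Compared with the closed-form bound of~\cite{chien}, it needs no isotropic noise, smoothness or strong convexity, and its effective horizon is smaller by a factor $\sqrt d$.
\item For nondifferentiable losses, two function values per example give the guarantee that noisy SGD has on smooth losses. The smoothing radius enters only through the admissible step size. With weight decay, the last iterate is private and has near-optimal excess empirical risk at every sufficiently large $T$.
\item We prove a lower bound that matches the upper bound up to a factor $\log(1/\delta)$, and up to a constant once the privacy loss is at least of order $\log(1/\delta)$.
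\end{itemize}

\section{Problem Statement}

Let $S=(z_1,\dots,z_n)$ be a dataset with empirical risk $R_S(w)\triangleq\frac1n\sum_i f(w,z_i)$. The domain $\W\subset\R^d$ is compact and convex, contains $0$, and has diameter at most $D$. Each $f(\cdot,z):\R^d\to\R$ is $L$-Lipschitz and $\nu$-weakly convex, meaning that $f(\cdot,z)+\frac\nu2\|\cdot\|^2$ is convex. The main case is $\nu=0$. If all losses have $\beta$-Lipschitz gradients we may use this; otherwise we set $\beta=\infty$.

Datasets $S,S'$ are neighbors if they differ in at most one entry. Let $W_T,W_T'$ be the last iterates on $S,S'$. The last iterate is $(\eps,\delta)$-differentially private (DP) if, for all neighbors and all Borel sets $E$,
\begin{equation}\label{eq:dp}
\P(W_T\in E)\le e^\eps\,\P(W_T'\in E)+\delta .
\end{equation}
Earlier iterates, batches and directions are not released. Our goal is to determine the smallest such $\eps$, in the worst case over losses and domains, as a function of $T$. We will use that~\eqref{eq:dp} for all $E$ implies that the two laws are within total variation distance $\eps+\delta$.

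\section{Private Zeroth-Order Search}

For a function $F$ and a radius $\mu>0$, define the central difference
\[
\Delta F(w,u)\triangleq\frac{F(w+\mu u)-F(w-\mu u)}{2\mu},
\]
and write $\Delta f(w,u;z)$ when $F=f(\cdot,z)$. The algorithm starts at a fixed $W_0\in\W$. At step $t$ it draws a uniform subset $J_t\subseteq[n]$ of size $m$, directions $U_{t,k}\sim\mathcal N(0,I_d)$ and scalars $\xi_{t,k}\sim\mathcal N(0,1)$ for $k\le K$, all independently. It then sets
\begin{equation}\label{eq:alg}
\begin{aligned}
Y_{t,k}&=\frac1m\sum_{i\in J_t}\mathrm{clip}_B\big(\Delta f(W_t,U_{t,k};z_i)\big)+\gamma\inp{W_t}{U_{t,k}}+\sigma\sqrt K\,\xi_{t,k},\\
W_{t+1}&=\Pi\Big(W_t-\frac\eta K\sum_{k=1}^KY_{t,k}U_{t,k}\Big).
\end{aligned}
\end{equation}
Here $\mathrm{clip}_B$ is the projection onto $[-B,B]$, with $B=\infty$ allowed, and $\gamma\ge0$ is an optional weight decay. For $K=1$ and $\gamma=0$ this is the update of~\cite{tang}, with a projection and fixed-size batches. We write $P_S^N(x,\cdot)$ for the law after $N$ steps from $x$ on the dataset $S$.

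\subsection{Steered Stability Decomposition}\label{sec:steer}

Fix $x,x'\in\W$. Let $F_t\triangleq\frac1m\sum_{i\in J_t}f(\cdot,z_i)$ and $g_t(w,u)\triangleq\Delta F_t(w,u)+\gamma\inp wu$. We run two unclipped processes on the \emph{same} dataset $S$ with the same randomness, from $X_0=x$ and $\tilde X_0=x'$:
\begin{equation}\label{eq:pair}
\begin{aligned}
X_{t+1}&=\Pi\Big(X_t-\frac\eta K\sum_k\big[g_t(X_t,U_{t,k})+\sigma\sqrt K\xi_{t,k}\big]U_{t,k}\Big),\\
\tilde X_{t+1}&=\Pi\Big(\tilde X_t-\frac\eta K\sum_k\big[g_t(\tilde X_t,U_{t,k})-\eta^{-1}\inp{s_t}{U_{t,k}}+\sigma\sqrt K\xi_{t,k}\big]U_{t,k}\Big).
\end{aligned}
\end{equation}
The \emph{control} $s_t\in\R^d$ may depend on the randomness before step $t$. Steering an auxiliary process and paying for it by a change of measure goes back to~\cite{atw}, and is used for privacy in~\cite{bok,chien}. In those works the control is added directly to full-rank noise. Here we add its zeroth-order estimate $\frac1K\sum_k\inp{s_t}{U_{t,k}}U_{t,k}$, which changes only the scalars.

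Let $v=X_t-\tilde X_t$, and suppose that $s_t=(\lambda-\eta\gamma)v$ for a scalar $\lambda$. The next difference, before projection, is
\begin{equation}\label{eq:vplus}
v^+=v-\frac1K\sum_k\chi(U_{t,k})U_{t,k}
=\underbrace{v-\E[\chi(U)U]}_{\text{gradient step}}-\underbrace{\Big(\frac1K\sum_k\chi(U_{t,k})U_{t,k}-\E[\chi(U)U]\Big)}_{\text{estimation error}},
\end{equation}
where $\chi(u)=\eta\big(\Delta F_t(X_t,u)-\Delta F_t(\tilde X_t,u)\big)+\lambda\inp uv$. This is the decomposition of~\cite{nikolakakis}, with the control included and the loss replaced by its Gaussian smoothing. We will compare the second term with the \emph{decrease} of $\|v\|^2$ produced by the first.

\subsection{Optimization Error}

Without clipping, the direction in~\eqref{eq:alg} is an unbiased gradient of $\E R_S(w+\mu U)+\frac\gamma2\|w\|^2$, and the smoothing changes the risk by at most $L\mu\sqrt d$~\cite{ns}. Convergence rates of two-point methods are well known~\cite{ns,duchi,shamir} and can be combined with our privacy bounds. Appendix~\ref{app:risk} does this for the last iterate.

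\section{Main Results}

Fix $\delta\in(0,1/4]$ and define
\begin{equation}\label{eq:defs}
\beta_\mu\triangleq\min\Big\{\beta,\frac{2L}\mu\Big\},\quad
\Lambda\triangleq\frac{d+K+n+\Tdr}{\delta},\quad
\ell\triangleq100+8\log\Lambda,\quad
\Gamma\triangleq1+\frac{d+\ell^2}K .
\end{equation}
Throughout this section we assume, for a sufficiently large absolute constant $C_0$, that
\begin{equation}\label{eq:cond}
\eta(\beta_\mu+\gamma)\le\frac1{64\,\Gamma},\qquad \sigma\ge\frac{C_0\,\ell L}m,\qquad B\ge L\sqrt{2\ell}.
\end{equation}
The first condition is the usual zeroth-order step size, of order $K/(d\beta_\mu)$ in high dimension. The second asks that one step be mildly private before subsampling. The third makes clipping rare, as in~\cite{dpzero}. None of them involves $T$, and we have not optimized constants. Since $\Lambda=e^{\ell/8-12.5}$, for every $N\le e^{\ell/4}$ we have
\begin{equation}\label{eq:num}
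\max\{NnKe^{-\ell},\,\Lambda e^{-\ell/2}\}\le\frac{e^{-\ell/4}}{100},\qquad e^{-\ell/4}\le\frac\delta4,\qquad 2000\Lambda\ell^3\le e^{\ell/4}.
\end{equation}

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $g$ is $L'$-Lipschitz and $\E g(U)=0$, then $\E g(U)^2\le L'^2$ and $\P(|g(U)|>sL')\le2e^{-s^2/2}$~\cite{blm}. This applies to $u\mapsto\Delta f(w,u;z)$, which is odd and $L$-Lipschitz.
\item[(F2)] A $d\times K$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt K+s$ with probability at least $1-e^{-s^2/2}$~\cite{ds}.
\item[(F3)] If $\Psi$ is convex on $\R^d$ with $\beta'$-Lipschitz gradient, then $\|\nabla\Psi(x)-\nabla\Psi(x')\|^2\le\beta'\inp{\nabla\Psi(x)-\nabla\Psi(x')}{x-x'}$~\cite[Theorem 2.1.5]{nesterov}.
\end{itemize}

\subsection{Stability Analysis}

The first lemma takes the place of a variance bound.

\begin{lemma}[Mean-Square Co-coercivity]\label{lem:coco}
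Let $F$ be $L$-Lipschitz, $\nu$-weakly convex and $\beta$-smooth, with $\beta=\infty$ allowed. Let $x,x'\in\R^d$, $v=x-x'$ and $\lambda\ge\eta\nu$. Put $\psi(u)=\Delta F(x,u)-\Delta F(x',u)$ and $\chi(u)=\eta\psi(u)+\lambda\inp uv$. Then
\[
\E[\chi(U)\inp Uv]\ge(\lambda-\eta\nu)\|v\|^2,\qquad
\E[\chi(U)^2]\le(\eta\beta_\mu+\lambda)\,\E[\chi(U)\inp Uv].
\]
Moreover, $\E\psi(U)^2\le\beta_\mu^2\|v\|^2$, and $\P(|\psi(U)|>s\beta_\mu\|v\|)\le2e^{-s^2/2}$ for $s\ge1$.
\end{lemma}

The gradient of the smoothed loss is co-coercive by (F3). The lemma says that its \emph{two-point estimate} is too. This fails for a subgradient at a randomly perturbed point. For $F(w)=|w|$ and $x,x'$ near $0$, the mean square of $F'(x+\mu U)-F'(x'+\mu U)$ is of order $|v|/\mu$, which is not quadratic in $v$. The proof uses the semigroup interpolation behind the Gaussian Poincar\'e inequality~\cite{bgl}. Bounding a central difference by a variance is an idea of Shamir~\cite{shamir}.

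\paragraph{Proof of Lemma~\ref{lem:coco}.} For a function $h$, write $h_r(w)=\E h(w+rU)$. Let $\Psi=\eta F+\frac\lambda2\|\cdot\|^2$, which is $(\lambda-\eta\nu)$-strongly convex. Gaussian integration by parts gives $\nabla^2F_r(w)=r^{-1}\E[\nabla F(w+rU)U^\top]\preceq(L/r)I$. Hence
\begin{equation}\label{eq:hess}
(\lambda-\eta\nu)I\preceq\nabla^2\Psi_r\preceq\big(\eta\min\{\beta,L/r\}+\lambda\big)I .
\end{equation}
The function $h(w)=\Psi(x+w)-\Psi(x'+w)$ is Lipschitz, and $\mu\chi$ is the odd part of $u\mapsto h(\mu u)$. Therefore $\mu^2\E\chi(U)^2\le\mathrm{Var}\,h(\mu U)$, and
\[
\E[\chi(U)U]=\mu^{-1}\E[h(\mu U)U]=\nabla h_\mu(0)=\nabla\Psi_\mu(x)-\nabla\Psi_\mu(x').
\]
With~\eqref{eq:hess}, this proves the first inequality.

Let $\mathsf B$ be a standard Brownian motion in $\R^d$ and let $r(t)=\mu\sqrt{1-t}$. The martingale $h_{r(t)}(\mu\mathsf B_t)$ runs from $\E h(\mu U)$ to $h(\mu\mathsf B_1)$. By It\^o's isometry, and then by (F3) for $\Psi_{r(t)}$,
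\begin{align*}
\E\chi(U)^2&\le\int_0^1\E\|\nabla h_{r(t)}(\mu\mathsf B_t)\|^2\,dt\\
&\le\int_0^1\big(\eta\min\{\beta,L/r(t)\}+\lambda\big)\,\E\inp{\nabla h_{r(t)}(\mu\mathsf B_t)}{v}\,dt .
\end{align*}
The last expectation equals $\inp{\nabla h_\mu(0)}v=\E[\chi(U)\inp Uv]$ for every $t$. Since $\int_0^1L/r(t)\,dt=2L/\mu$, the second inequality follows.

Finally, $|\psi|\le L\|v\|/\mu$ everywhere, which gives the last two claims if $\beta_\mu=2L/\mu$. If $\beta_\mu=\beta$, then $\psi$ is odd and $\beta\|v\|$-Lipschitz, and (F1) applies. \qedwhite

\medskip
Privacy requires a very small failure probability, so a second-moment recursion is not enough. We track the potential $\Phi$, whose local growth exponent is $p$:
\[
\Phi(v)\triangleq\|v\|\,e^{\ell\|v\|/D},\qquad p(v)\triangleq1+\ell\|v\|/D .
\]

\begin{lemma}[Growth Recursion]\label{lem:growth}
In the setting of Lemma~\ref{lem:coco}, suppose that $0<\|v\|\le D$, that $\lambda\ge\max\{2\eta\nu,4e^{-\ell/2}\}$, and that $\kappa\triangleq\eta\beta_\mu+\lambda\le1/(32\Gamma)$. Let $v^+=v-\frac1K\sum_k\chi(U_k)U_k$ with independent standard Gaussian $U_k$. There is an event $G$ with $\P(G^c)\le5Ke^{-\ell}$ such that
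\[
\E[\Phi(v^+)\one_G]\le e^{-p(v)\lambda/4}\,\Phi(v).
\]
\end{lemma}

Unlike the recursion in~\cite[Lemma 2]{nikolakakis}, this one has neither an expansion factor nor an additive error in $\mu$.

\paragraph{Proof of Lemma~\ref{lem:growth}.} Put $A_k=\chi(U_k)/\|v\|$, $V_k=\inp{U_k}v/\|v\|$, $M=\E[A_kV_k]$ and $s=\sqrt{2\ell}$. Lemma~\ref{lem:coco} gives $M\ge\lambda/2$ and $\E A_k^2\le\kappa M$. It also shows that the event $G_k=\{|A_k|\le\kappa s,\ |V_k|\le s\}$ fails with probability at most $4e^{-\ell}$. Let $G_0$ be the event that the matrix with columns $U_k$ has squared operator norm at most $3K\Gamma$. By (F2), $\P(G_0^c)\le e^{-\ell}$. We take $G=G_0\cap G_1\cap\dots\cap G_K$.

On $G_0$, expanding the square gives
\[
\|v^+\|^2\le\|v\|^2\Big(1+\frac2K\sum_kZ_k\Big),\qquad Z_k\triangleq-A_kV_k+\tfrac32\Gamma A_k^2 .
\]
As a function of $\|v\|^2$, $\log\Phi$ is increasing and concave, with derivative $p(v)/(2\|v\|^2)$. Thus on $G_0$,
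\begin{equation}\label{eq:prod}
\Phi(v^+)\le\Phi(v)\prod_ke^{\theta Z_k},\qquad\theta\triangleq p(v)/K .
\end{equation}
Since $p(v)\le2\ell$, we have $\theta s^2\le4\Gamma$. On $G_k$ we have $|Z_k|\le1.05\,s|A_k|$. It follows that $\theta|Z_k|\le4.2\,\Gamma\kappa\le1$ on $G_k$, and that $\theta\,\E[Z_k^2\one_{G_k}]\le4.5\,\Gamma\kappa M$. By H\"older's inequality,
\[
\E[|A_kV_k|\one_{G_k^c}]\le\sqrt{\kappa M}\,(12e^{-\ell})^{1/4}\le M/4,
\]
where we used $\kappa\le1/32$ and $M\ge2e^{-\ell/2}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now yields
\[
\E[e^{\theta Z_k}\one_{G_k}]\le1+\theta M\big(-1+\tfrac14+1.5\,\Gamma\kappa+4.5\,\Gamma\kappa\big)\le1-\frac{\theta M}2\le e^{-\theta\lambda/4}.
\]
The claim follows from~\eqref{eq:prod} and independence over $k$. \qedwhite

\medskip
A control of rank $K<d$ cannot cancel a general difference exactly. The next lemma closes the remaining gap by using the randomness of one direction. Its proof is in Appendix~\ref{app:last}.

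\begin{lemma}[Last Step]\label{lem:last}
For any fixed batch, the laws of one unclipped step of~\eqref{eq:alg} from $x\in\W$ and from $x'\in\W$ are within total variation distance $3\Lambda\sqrt{\|x-x'\|/D}$.
\end{lemma}

\begin{lemma}[Steered Stability]\label{lem:stab}
Let $N+1\le e^{\ell/4}$, $v_t=X_t-\tilde X_t$ and $s_N=0$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $N\ge512\,\Gamma\ell$, $N\eta\nu\le2$, and $s_t=\dfrac{8\ell}{Np(v_t)}\,v_t$ for $t<N$.
\item[(b)] $\nu=0$, $N\eta\gamma\ge8\ell$, and $s_t=0$ for $t<N$.
\end{itemize}
Then $\|s_t\|\le8D/N$ for all $t\le N$, and the law of $\tilde X_{N+1}$ is within total variation distance $\frac12e^{-\ell/4}$ of $P_S^{N+1}(x,\cdot)$.
\end{lemma}

The control in (a) has nearly constant length until $\|v_t\|$ falls to $D/\ell$, and is nearly linear afterwards. This is why it reaches a very small distance without a logarithmic factor in its length.

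\paragraph{Proof of Lemma~\ref{lem:stab}.} The bound on $\|s_t\|$ follows from $p(v)\ge\ell\|v\|/D$. Equation~\eqref{eq:vplus} holds with $\lambda_t=\eta\gamma+8\ell/(Np(v_t))$ in case (a) and with $\lambda_t=\eta\gamma$ in case (b). In both cases
\[
p(v_t)\lambda_t\ge\frac{8\ell}N,\qquad\lambda_t\ge\frac4N\ge\max\{2\eta\nu,4e^{-\ell/2}\},\qquad\eta\beta_\mu+\lambda_t\le\frac1{32\Gamma}.
\]
We apply Lemma~\ref{lem:growth} at each step, conditionally on the past and on $J_t$. Projection does not increase $\Phi$, and $v_t=0$ implies $v_{t+1}=0$. This gives an event $G$ with $\P(G^c)\le5NKe^{-\ell}$ and
\[
\E[\|v_N\|\one_G]\le e^{-2\ell}\Phi(v_0)\le De^{-\ell}.
\]
By Lemma~\ref{lem:last} and Jensen's inequality, the laws of $X_{N+1}$ and $\tilde X_{N+1}$ are within total variation distance $5NKe^{-\ell}+3\Lambda e^{-\ell/2}$. The process $X$ agrees with algorithm~\eqref{eq:alg} until a value is clipped. By (F1), this happens within $N+1$ steps with probability at most $2(N+1)nKe^{-\ell}$. Adding the errors and using~\eqref{eq:num} completes the proof. \qedwhite

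\subsection{Privacy Bounds}

It remains to pay for the control and for the change of dataset. Both act only on the scalars, and the next lemma treats them together. Its proof is a moment computation in the spirit of~\cite{abadi}, given in Appendix~\ref{app:cost}.

\begin{lemma}[Privacy Cost of Steering]\label{lem:cost}
Let $S,S'$ be neighbors and $0<\tau\le N\le e^{\ell/4}$. Suppose that $\|s_t\|\le a\le\eta\sigma/C_0$ for all $t<N$, and let $b=a/(\eta\sigma)+L/(n\sigma)$. Then for every Borel set $E$,
\[
\P(\tilde X_N\in E)\le e^\eps P_{S'}^N(x',E)+e^{-\tau}+\tfrac12e^{-\ell/4},\qquad\eps=C\big(Nb^2+\sqrt{Nb^2\tau}\big).
\]
If $S=S'$ and $a>0$, the same holds with $b=a/(\eta\sigma)$.
\end{lemma}

Combining Lemma~\ref{lem:stab}(a) with Lemma~\ref{lem:cost}, applied over $N+1$ steps with $a=8D/N$, proves the following theorem.

\begin{theorem}[Amplification by Iteration $|$ Scalar Noise]\label{thm:pabi}
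Let $N$ be an integer with $\max\{512\,\Gamma\ell,\,8C_0\sqrt{\Tdi}\}\le N\le e^{\ell/4}-1$ and $N\eta\nu\le2$. For all neighbors $S,S'$, all $x,x'\in\W$, all $\tau\in(0,N]$ and all Borel sets $E$,
\[
P_S^{N+1}(x,E)\le e^{C(\rho_N+\sqrt{\rho_N\tau})}P_{S'}^{N+1}(x',E)+e^{-\tau}+e^{-\ell/4},\qquad
\rho_N\triangleq\frac{D^2}{N\eta^2\sigma^2}+\frac{NL^2}{n^2\sigma^2}.
\]
If $S=S'$, the second term of $\rho_N$ can be dropped.
\end{theorem}

This is the tradeoff found in~\cite{at22} for exact gradients, smooth losses and isotropic noise. Since $x$ and $x'$ are arbitrary, nothing before the last $N+1$ steps has to be paid for. Choosing $N$ gives our main result.

\begin{theorem}[Convex Loss $|$ Any Horizon]\label{thm:convex}
Let each $f(\cdot,z)$ be convex and $L$-Lipschitz, and assume~\eqref{eq:cond}. For every $T\ge\log(2/\delta)$, the last iterate of~\eqref{eq:alg} is $(\eps,\delta)$-DP with $\eps=C\big(\rho+\sqrt{\rho\log(1/\delta)}\big)$, where
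\[
\rho=\frac{L^2}{n^2\sigma^2}\min\Big\{T,\ \ \Tdr+\Gamma\ell,\ \ (\Tdi+\Gamma\ell)\log\frac1\delta,\ \ \frac\ell{\eta\gamma}\Big\}.
\]
The last entry is infinite when $\gamma=0$.
\end{theorem}

By~\eqref{eq:cond}, the term $\Gamma\ell$ is at most $\Tdr$ as soon as $n\ge\ell L/(\beta_\mu D)$. In that case $\rho\le2LD/(n\eta\sigma^2)$ for every $T$, $d$, $K$ and $m$. This decays with $n$ also for nondifferentiable losses, whereas the bound of~\cite{bravo} for subgradient steps contains an additional term of order $(L/\sigma)^2\log\Tdr$.

To compare with~\cite[Corollary 3.3]{chien}, note that their directions are orthonormal. Their step size $\eta'=K/\beta$ and noise level $\sigma'$ correspond to $\eta=\eta'/d$ and $\sigma^2=d\sigma'^2$. Their bound then reads $\rho\lesssim L^2(n\sigma)^{-2}\min\{dT,\sqrt d\,\Tdr\}$. For $d\ge K+\ell^2$, Theorem~\ref{thm:convex} allows a step size of the same order and removes the factor $\sqrt d$. For smooth losses it also places no condition on $\mu$.

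\paragraph{Proof of Theorem~\ref{thm:convex}.} Let $\tau=\log(2/\delta)$. For a large absolute constant $C_1$, define
\[
N_1=\lceil\Tdr+512\Gamma\ell\rceil,\qquad N_2=\lceil C_1(\Tdi+\Gamma\ell)\rceil,\qquad N_3=\lceil8\ell/(\eta\gamma)\rceil,
\]
and let
\[
H=\min\big\{T,\ N_1+1,\ (N_2+1)\lceil\log_2(4/\delta)\rceil,\ N_3+1\big\}.
\]
Then $\tau\le H\le N_1+1\le2000\Lambda\ell^3\le e^{\ell/4}$ and $HL^2/(n\sigma)^2\le C\rho$. If $H=T$, the claim is Lemma~\ref{lem:cost} with zero control and $x'=W_0$, after adding the probability $2TnKe^{-\ell}$ that the run on $S$ is clipped. Otherwise, by conditioning on the two iterates at time $T-H$, it suffices to prove
\begin{equation}\label{eq:window}
P_S^H(x,E)\le e^\eps P_{S'}^H(x',E)+\delta\qquad\text{for all }x,x'\in\W .
\end{equation}

Suppose that $H=N_1+1$. Condition~\eqref{eq:cond} gives $8C_0\sqrt{\Tdi}\le\Tdr\le N_1$, so Theorem~\ref{thm:pabi} applies with $N=N_1$. Since $N_1\ge\Tdr$, we have $\rho_{N_1}\le2N_1L^2/(n\sigma)^2$, and~\eqref{eq:window} follows.

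Suppose that $H=N_3+1$. Then~\eqref{eq:window} follows from Lemma~\ref{lem:stab}(b) and Lemma~\ref{lem:cost} with $a=0$.

In the remaining case we argue by mixing in blocks, as in~\cite{at23}. Apply Theorem~\ref{thm:pabi} with $S'=S$, $N=N_2$ and tail parameter $3$. For large $C_1$ its hypotheses hold, and $\rho_{N_2}\le1/C_1$. Hence $\TV(P_S^{N_2+1}(x,\cdot),P_S^{N_2+1}(x',\cdot))\le1/2$ for all $x,x'$. This coefficient is submultiplicative, so $P_S^H(x,E)\le P_S^H(x',E)+\delta/4$. We then compare $P_S^H(x',\cdot)$ with $P_{S'}^H(x',\cdot)$ as in the case $H=T$. The total additive error is at most $\delta/4+\delta/2+e^{-\ell/4}\le\delta$. \qedwhite

\medskip
A stronger control also overcomes negative curvature. The next result covers, in particular, all $\beta$-smooth nonconvex Lipschitz losses, with $\nu=\beta$.

\begin{theorem}[Weakly Convex Loss $|$ Any Horizon]\label{thm:weak}
Let each $f(\cdot,z)$ be $\nu$-weakly convex and $L$-Lipschitz. Assume~\eqref{eq:cond}, $\eta\nu\le1/(512\Gamma\ell)$ and $\sigma\ge8C_0\nu D$. For every $T\ge\log(2/\delta)$, the last iterate is $(\eps,\delta)$-DP with $\eps=C\big(\rho+\sqrt{\rho\log(1/\delta)}\big)$, where
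\[
\rho=\frac{L^2(\Tdr+\Gamma\ell)}{n^2\sigma^2}+\frac{\nu D^2}{\eta\sigma^2}.
\]
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:weak}.} Take $N=\lceil\max\{512\Gamma\ell,\min\{\Tdr,1/(\eta\nu)\}\}\rceil$. Then $N\le N_1$ and $N\eta\nu\le2$. Both $\Tdr$ and $1/(\eta\nu)$ are at least $8C_0\sqrt{\Tdi}$, so Theorem~\ref{thm:pabi} applies. Since $1/N\le1/\Tdr+\eta\nu$, we have $\rho_N\le C\rho$, which proves the claim for $T>N$. For $T\le N$ we argue as in the case $H=T$ above. \qedwhite

\section{Optimality of the Privacy Bounds}

We now show that each of the three time scales is needed. Define
\[
H_0\triangleq\min\{T,\Tdr,\Tdi\},\qquad\rho_0\triangleq\frac{H_0L^2}{n^2\sigma^2}.
\]

\begin{theorem}[Lower Bound $|$ Linear Loss]\label{thm:lower}
Let $d,K\ge1$, $1\le m\le n$, $\gamma=0$, $B=\infty$, $W_0=0$, $\sigma\ge L/m$ and $H_0\ge2^{20}$. There are a domain of diameter at most $D$ and a linear $L$-Lipschitz loss with the following property. If the last iterate of~\eqref{eq:alg} is $(\eps,\delta)$-DP with $\delta\le c\min\{1,\sqrt{\rho_0}\}$, then $\eps\ge c(\rho_0+\sqrt{\rho_0})$.
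\end{theorem}

The instance is a biased walk on an interval, as in~\cite{at22}. The lower bound there assumes that the noise does not overwhelm the drift, that is, $\Tdr\lesssim\Tdi$. We also cover the opposite regime and the non-Gaussian increments of~\eqref{eq:alg}. The proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:tight}
Assume the hypotheses of Theorems~\ref{thm:convex} and~\ref{thm:lower}, including the bound on $\delta$, and let $\Gamma\ell\le\min\{\Tdr,\Tdi\}$. The smallest $\eps^\star$ that is valid for all convex $L$-Lipschitz losses satisfying~\eqref{eq:cond} and all domains of diameter at most $D$ obeys
\[
c(\rho_0+\sqrt{\rho_0})\le\eps^\star\le C(\rho_0+\sqrt{\rho_0})\log(1/\delta).
\]
If $\rho_0\ge\log(1/\delta)$, then $c\rho_0\le\eps^\star\le C\rho_0$.
\end{corollary}

\paragraph{Proof of Corollary~\ref{cor:tight}.} In Theorem~\ref{thm:convex} we have $\rho\le2\rho_0\log(1/\delta)$, which gives the first claim. Also $\rho_0\le(\Tdi/\Tdr)^2$. Hence $\rho_0\ge\log(1/\delta)>1$ forces $\Tdr<\Tdi$, and then $\rho\le2\rho_0$. \qedwhite

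\section{Discussion: Scope of the Guarantees and Future Work}

For a nondifferentiable loss, $\mu$ trades accuracy against speed. The smoothing bias is at most $L\mu\sqrt d$, the admissible step size is of order $\mu/(L\Gamma)$, and the privacy bound does not otherwise depend on $\mu$. Gaussian directions and central differences are both used in Lemma~\ref{lem:coco}. We make no claim for spherical directions or one-sided differences.

Several questions remain. First, when $\rho_0<\log(1/\delta)$ our bounds may differ by a factor of up to $\log(1/\delta)$. Second, Lemma~\ref{lem:last} uses that the directions are not released, so an implementation must keep its random seeds secret. We do not know whether the same bounds hold when all directions are public. Third, we require a clipping level that is rarely reached, and more aggressive clipping is not covered. Finally, our constants are too large for numerical accounting.

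\section{Conclusion}

Scalar noise along random directions is enough for privacy amplification by iteration. On convex Lipschitz losses, the last iterate of private zeroth-order search has the saturating guarantee of noisy SGD, and this guarantee is optimal up to a factor $\log(1/\delta)$. Smoothness is not needed, because two runs with shared directions satisfy a co-coercivity inequality that subgradients do not.

\begin{thebibliography}{99}\small
\bibitem{malladi} S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~D. Lee, D.~Chen, and S.~Arora. Fine-tuning language models with just forward passes. \emph{NeurIPS}, 2023.
\bibitem{dpzero} L.~Zhang, B.~Li, K.~K. Thekumparampil, S.~Oh, and N.~He. DPZero: Private fine-tuning of language models without backpropagation. \emph{ICML}, 2024.
\bibitem{tang} X.~Tang, A.~Panda, M.~Nasr, S.~Mahloujifar, and P.~Mittal. Private fine-tuning of large language models with zeroth-order optimization. \emph{TMLR}, 2025.
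\bibitem{feldman} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem{chourasia} R.~Chourasia, J.~Ye, and R.~Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. \emph{NeurIPS}, 2021.
\bibitem{at22} J.~M. Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. \emph{NeurIPS}, 2022.
\bibitem{bok} J.~Bok, W.~Su, and J.~M. Altschuler. Shifted interpolation for differential privacy. \emph{ICML}, 2024.
\bibitem{asoodeh} S.~Asoodeh and M.~Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
\bibitem{chienli} E.~Chien and P.~Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. \emph{ICLR}, 2025.
\bibitem{bravo} M.~Bravo, J.~P. Flores-Mella, and C.~Guzm\'an. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.
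\bibitem{gupta} D.~Gupta, M.~Razaviyayn, and V.~Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.
\bibitem{wangtang} J.~Wang and Y.~Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: Sampling geometry, convergence, and privacy guarantees. arXiv:2611.01373, 2026.
\bibitem{chien} E.~Chien, W.-N. Chen, and P.~Li. Privacy amplification in differentially private zeroth-order optimization with hidden states. \emph{ICML}, 2026. arXiv:2506.00158.
\bibitem{nikolakakis} K.~E. Nikolakakis, F.~Haddadpour, D.~S. Kalogerias, and A.~Karbasi. Black-box generalization: Stability of zeroth-order learning. \emph{NeurIPS}, 2022.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{zeng} S.~Zeng, Y.~Lei, and Y.~Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.
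\bibitem{song} M.~Song, L.~Zhang, B.~Li, N.~He, M.~Muehlebach, and S.~Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.
\bibitem{atw} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 2006.
\bibitem{ns} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 2017.
\bibitem{duchi} J.~C. Duchi, M.~I. Jordan, M.~J. Wainwright, and A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{shamir} O.~Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{JMLR}, 2017.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
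\bibitem{ds} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{abadi} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{bst} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.
\end{thebibliography}

\appendix
\section{Proofs}

We write $\bar\sigma=\sigma\sqrt K$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. We use the following properties~\cite[Section 2.7]{vershynin}: $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$ and $\|Z^2\|_{\psi_1}=\|Z\|_{\psi_2}^2$; and if $\|Z\|_{\psi_1}\le b$, then for $s\ge0$ and $|\theta|\le c/b$,
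\begin{equation}\label{eq:subexp}
\P(|Z|>s)\le2e^{-s/b},\qquad\E[Z^2e^{|\theta Z|}]\le Cb^2,\qquad\E e^{\theta(Z-\E Z)}\le e^{C\theta^2b^2}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:last}}\label{app:last}

Let $g$ be the function $g_t$ of the fixed batch and let $v=x-x'\ne0$. From the point $x$, the directions and scalars $\omega=(u_k,y_k)_{k\le K}$ have density
\[
\mathsf p_x(\omega)=\prod_k\mathsf q_x(u_k,y_k),\qquad\mathsf q_x(u,y)=\varphi_d(u)\,\bar\sigma^{-1}\varphi_1\big((y-g(x,u))/\bar\sigma\big),
\]
where $\varphi_j$ is the standard Gaussian density on $\R^j$. Let $\Theta$ be the map that replaces $u_1$ by $u_1-Kv/(\eta y_1)$. It is a volume-preserving bijection of $\{y_1\ne0\}$. The step from $x'$ with variables $\Theta\omega$ ends at the same point as the step from $x$ with variables $\omega$. The distance to be bounded is therefore at most
\[
\int(\mathsf p_x-\mathsf p_{x'}\circ\Theta)_+\le\int(\mathsf p_x-\mathsf p_{x'})_++\int(\mathsf p_{x'}-\mathsf p_{x'}\circ\Theta)_+ .
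\]

Given the directions, the first integral compares two Gaussians of covariance $\bar\sigma^2I_K$. By Lemma~\ref{lem:coco}, the expected distance between their means is at most $\sqrt K(\beta_\mu+\gamma)\|v\|\le\sqrt K\|v\|/\eta$. So the first integral is at most $\|v\|/(\eta\sigma)$.

The second integral involves only $(u_1,y_1)$. For $r>0$, the region $|y_1|\le r$ contributes at most $r/\bar\sigma$. Elsewhere, $u_1$ is shifted by at most $K\|v\|/(\eta r)$ along $\hat v=v/\|v\|$. The function $g(x',\cdot)$ is Lipschitz with constant $L'=L+\gamma D$, so
\[
\iint|\partial_{\hat v}\mathsf q_{x'}(u,y)|\,du\,dy\le1+L'/\bar\sigma .
\]
The second integral is thus at most $r/\bar\sigma+K\|v\|(1+L'/\bar\sigma)/(\eta r)$. Optimizing over $r$ bounds the total by
\[
\frac{\|v\|}{\eta\sigma}+2\sqrt{\frac{\|v\|}{\eta\sigma}\Big(\sqrt K+\frac{L'}\sigma\Big)} .
\]
Since $\sigma\ge L/n$ and $\eta\gamma\le1$, we have $D/(\eta\sigma)\le\Tdr\le\Lambda$ and $\sqrt K+L'/\sigma\le K+n+\Tdr\le\Lambda$. Together with $\|v\|\le D$, this proves the lemma. \qedwhite

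\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

\paragraph{Change of measure.} Let $i^*$ be the index at which $S$ and $S'$ may differ, and let $q=m/n$. We generate each batch as follows. Draw a uniform $(m-1)$-subset $J^-$ of $[n]\setminus\{i^*\}$ and a uniform index $j\notin J^-\cup\{i^*\}$; if $m=n$, put $j=i^*$. The batch is $J^-\cup\{i^*\}$ with probability $q$, and $J^-\cup\{j\}$ otherwise.

Let $O_t$ consist of $J^-$, $j$, the directions, and the $K$ bracketed scalars in the update of $\tilde X_t$ in~\eqref{eq:pair}. Let $\mathsf P_t$ be its law given all the randomness before step $t$. Let $\mathsf P_t'$ be the law of the corresponding variables in one step of~\eqref{eq:alg} on $S'$ from the point $\tilde X_t$. These laws are equivalent. Define
\[
\mathcal L_t=\log\frac{d\mathsf P_t}{d\mathsf P_t'}(O_t),\qquad d\mathbb Q=\exp\Big(-\sum_{t<N}\mathcal L_t\Big)d\P .
\]
Then $\mathbb Q$ is a probability measure under which $O_t$ has conditional law $\mathsf P_t'$. Since $\tilde X_{t+1}$ is a function of $\tilde X_t$ and $O_t$, we have $\mathbb Q(\tilde X_N\in E)=P_{S'}^N(x',E)$.

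\paragraph{One step.} Fix $t$, the past, $J^-$ and $j$, and put $w=\tilde X_t$. Subtract from the scalars the values $g_t(w,U_k)$ for the batch $J^-\cup\{j\}$ of $S$, and divide by $\bar\sigma$. Call the result $y\in\R^K$. Define $h_0,h_1,h_2\in\R^K$ by
\[
h_{0,k}=-\frac{\inp{s_t}{U_k}}{\eta\bar\sigma},\qquad
h_{1,k}=\frac{\Delta f(w,U_k;z_{i^*})-\Delta f(w,U_k;z_j)}{m\bar\sigma},
\]
with $h_2$ defined like $h_1$ but with $z'_{i^*}$ in the first term. Given the directions, $y$ has law $(1-q)\mathcal N(h_0,I)+q\mathcal N(h_0+h_1,I)$ under $\mathsf P_t$.

Let $G'$ be the event that $|\Delta f(w,U_k;z)|\le B$ for all $k$ and all $z$ in $S$ or $S'$. It depends only on the directions. On $G'$, the law of $y$ under $\mathsf P_t'$ is $(1-q)\mathcal N(0,I)+q\mathcal N(h_2,I)$, and so
\[
\mathcal L_t=l_0+\log(1-q+qe^{l_1})-\log(1-q+qe^{l_2}),
\]
where
\[
l_0=\inp{h_0}y-\tfrac12\|h_0\|^2,\qquad l_1=\inp{h_1}{y-h_0}-\tfrac12\|h_1\|^2,\qquad l_2=\inp{h_2}y-\tfrac12\|h_2\|^2 .
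\]
Let $G_t=G'\cap\{|l_1|\le1,\ |l_2|\le1\}$. The derivative of $l\mapsto\log(1-q+qe^l)$ is at most $3q$ on $[-1,1]$. Hence on $G_t$,
\[
|\mathcal L_t|\le Z\triangleq|l_0|+3q(|l_1|+|l_2|).
\]

Put $b_0=a/(\eta\sigma)$ and $b_1=b_2=2L/(m\sigma)$, all of which are at most $1$. By (F1), $\|h_i\|^2$ is an average of $K$ squares of variables with sub-Gaussian norm at most $Cb_i$. So $\|h_i\|$ has sub-Gaussian norm at most $Cb_i$. Under either of the two mixtures above, $y$ is within distance $\|h_0\|+\|h_1\|+\|h_2\|$ of a standard Gaussian vector $\xi$ that is independent of the directions. Moreover, $\inp{h_i}\xi$ is distributed as $\|h_i\|$ times an independent standard normal. Therefore $\|l_i\|_{\psi_1}\le Cb_i$ under either mixture, with $C$ independent of $C_0$.

This has two consequences. First, $\|Z\|_{\psi_1}\le Cb$ under $\mathsf P_t$, because $qb_1=2L/(n\sigma)$. Second, $b_1\le2/(C_0\ell)$, so for large $C_0$ the event $G_t$ fails under each of $\mathsf P_t$ and $\mathsf P_t'$ with probability at most
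\[
2(n+1)Ke^{-\ell}+4e^{-\ell}\le8nKe^{-\ell}\triangleq\pi_0 .
\]
For $\theta\ge1$, Taylor's theorem gives $e^{\theta l}\le1+\theta(1-e^{-l})+\theta^2l^2e^{\theta|l|}$ for all real $l$. In addition,
\[
\E_{\mathsf P_t}[(1-e^{-\mathcal L_t})\one_{G_t}]=\mathsf P_t(G_t)-\mathsf P_t'(G_t)\le\pi_0 .
\]
By~\eqref{eq:subexp}, there is an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:mgf}
\E_{\mathsf P_t}[e^{\theta\mathcal L_t}\one_{G_t}]\le\exp(\theta\pi_0+C\theta^2b^2)\qquad\text{for }1\le\theta\le c_1/b .
\end{equation}
If $S=S'$, we include the whole batch in $O_t$ and center $y$ using that batch. Then $h_1=h_2=0$, and~\eqref{eq:mgf} holds with $b=b_0$.

\paragraph{Composition.} Choose $\theta=\max\{1,c_1\sqrt{\tau/(Nb^2)}\}$. This is admissible because $\tau\le N$ and $b\le2/C_0\le c_1$. Let $\eps=C\theta Nb^2+\tau/\theta$, which has the size stated in the lemma. Iterating~\eqref{eq:mgf} and applying Markov's inequality gives
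\[
\P\Big(\bigcap_{t<N}G_t\cap\Big\{\sum_{t<N}\mathcal L_t>\eps+N\pi_0\Big\}\Big)\le e^{-\tau}.
\]
Hence $\P(\tilde X_N\in E)\le e^{\eps+N\pi_0}\,\mathbb Q(\tilde X_N\in E)+e^{-\tau}+N\pi_0$. Multiplying by $e^{-N\pi_0}\ge1-N\pi_0$ removes $N\pi_0$ from the exponent, at the price of a second additive $N\pi_0$. Finally, $2N\pi_0\le\frac12e^{-\ell/4}$ by~\eqref{eq:num}. \qedwhite

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\W$ be the product of $[-R,R]$ with the centered ball of radius $D/4$ in $\R^{d-1}$, where $R\le D/4$ is chosen below. Let $f(w,z)=-zw^{(1)}$ for $|z|\le L$, and take $S=(L,0,\dots,0)$ and $S'=-S$. Put $\alpha=\eta L/n$ and $\varsigma=\eta\sigma$, so that $\alpha\le\eta L/m\le\varsigma$ and $\rho_0=H_0\alpha^2/\varsigma^2$.

On $S$, the first coordinate $x_t$ of $W_t$ is a walk projected onto $[-R,R]$. It starts at $0$ and has i.i.d. increments $\zeta_t=\zeta_t^0+\zeta_t^+$, where
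\[
\zeta_t^0=\varsigma\sqrt{Q_t}\,\xi_t,\qquad\zeta_t^+=\frac{\eta L}mI_tQ_t .
\]
Here $KQ_t\sim\chi_K^2$, $\xi_t\sim\mathcal N(0,1)$ and $I_t\sim\mathrm{Bernoulli}(m/n)$ are independent. On $S'$, the first coordinate has the law of $-x_t$. Note that $\E\zeta_t=\alpha$, $\|\zeta_t\|_{\psi_1}\le C\varsigma$ and $\E Q_t^2\le3$. Let $C_2$ be a large absolute constant.

\paragraph{First case: $\rho_0\ge C_2$.} Take $R=\alpha H_0/4\le D/4$. By~\eqref{eq:subexp}, the choice $\theta=c\alpha/\varsigma^2$ gives $\E e^{-\theta\zeta_t}\le e^{-\theta\alpha/2}$. Let $\Sigma_j$ be the sum of the last $j$ increments. If the walk never visits $R$, then $x_T\ge\Sigma_T$. If its last visit is at time $T-j$, then $x_T\ge R+\Sigma_j$. By Markov's inequality and the maximal inequality for the supermartingale $e^{-\theta\Sigma_j}$,
\[
\P(x_T\le0)\le e^{-\theta\alpha T/2}+e^{-\theta R}\le2e^{-c\rho_0}.
\]
Privacy requires $\P(x_T>0)\le e^\eps\P(x_T<0)+\delta$. For $\delta\le1/4$ and large $C_2$, this forces $\eps\ge c\rho_0$, which proves the claim in this case.

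\paragraph{Second case: $\rho_0<C_2$.} Take $R=\varsigma\sqrt{H_0}/4\le D/4$, $N=\lfloor2^{-20}H_0\rfloor$ and $r=2\varsigma\sqrt N\le R/4$. Let $x_t^0$ be the projected walk with increments $\zeta_t^0$. Its law is symmetric, and $x_t\ge x_t^0$ by monotonicity of the projection. We first show that the event
\[
\mathcal A=\{|x_t^0|\le R-r\text{ for all }T-N\le t\le T\}
\]
has probability at least $3/256$.

Condition on $x^0_{T-65N}$, and assume by symmetry that it is nonpositive. The sum of the next $64N$ increments is symmetric, has variance $16r^2$, and has fourth moment at most $9(16r^2)^2$. By the Paley--Zygmund inequality, it is at least $2r$ with probability at least $1/32$. By Kolmogorov's inequality, some partial sum reaches $R/4$ in absolute value with probability at most $2^{14}N/H_0\le1/64$. If the first event occurs and the second does not, the walk stays below $R/2$ and ends at or above $-R+2r$. Thus $|x^0_{T-N}|\le R-2r$ with probability at least $1/64$. The partial sums of the last $N$ increments stay within $r$ with probability at least $3/4$, again by Kolmogorov's inequality. This proves the bound on $\P(\mathcal A)$.

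Let $\Upsilon=\sum_{t=T-N}^{T-1}\zeta_t^+$. On $\mathcal A$, the walk $x^0$ is not projected during the last $N$ steps and stays at distance at least $r$ from $R$. Induction over these steps gives $x_T-x_T^0\ge\min\{\Upsilon,r\}$ on $\mathcal A$.

The Chernoff bound gives $\P(Q_t\le y)\le\sqrt{ey}$ for $y\le1$, so $\E[Q_t\one_{\mathcal A}]\ge c$. Since the $I_t$ are independent of the $Q_t$ and $\xi_t$, it follows that $\E[\Upsilon\one_{\mathcal A}]\ge cN\alpha$. Moreover, $N\alpha\le\sqrt{C_2}\,r$ and $\eta L/m\le r$, so
\[
\E\Upsilon^2\le(N\alpha)^2+3N\alpha\,\frac{\eta L}m\le CN\alpha r .
\]
For $\vartheta\in(0,1]$ we have $\min\{\Upsilon,r\}\ge\vartheta\Upsilon-\vartheta^2\Upsilon^2/r$. Taking a small absolute constant $\vartheta$ yields
\[
\E x_T=\E[x_T-x_T^0]\ge\E[\min\{\Upsilon,r\}\one_{\mathcal A}]\ge cN\alpha .
\]
Both $x_T$ and $-x_T$ lie in $[-R,R]$, so their laws are at total variation distance at least $\E x_T/R\ge c\sqrt{\rho_0}$. Therefore $\eps+\delta\ge c\sqrt{\rho_0}$. The claim follows from the assumption on $\delta$ and from $\rho_0\le\sqrt{C_2\rho_0}$. \qedwhite

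\section{Excess Empirical Risk for Convex Losses}\label{app:risk}

\begin{corollary}
Let each $f(\cdot,z)$ be convex and $L$-Lipschitz, and let $\sqrt d/n\le\eps\le1$. Set $B=\infty$ and, for a large absolute constant $C_3$,
\[
\mu=\frac D{n\eps},\qquad\gamma=\frac{L\sqrt d}{Dn\eps},\qquad\sigma^2=\frac{C_3L^2\ell\log(1/\delta)}{\eta\gamma n^2\eps^2}.
\]
Take $\eta$ small enough that $\eta\le\mu/(192L\Gamma)$ and $\sigma\ge C_0\ell L/m$. Then for every $T\ge\lceil8\ell/(\eta\gamma)\rceil+1$, the last iterate is $(\eps,\delta)$-DP and
\[
\E R_S(W_T)-\min_{\W}R_S\le C\,\frac{LD\sqrt d}{n\eps}\,\ell\log\frac1\delta .
\]
\end{corollary}

Such a step size exists because $\ell$ grows only logarithmically in $1/\eta$. The rate matches, up to logarithmic factors, the $\Omega(LD\sqrt d/(n\eps))$ lower bound that holds for all $(\eps,\delta)$-DP algorithms when $\delta=o(1/n)$~\cite{bst}. None of the parameters depends on $T$.

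\paragraph{Proof.} We have $L/(Dn)\le\gamma\le L/D\le L/\mu$. Hence~\eqref{eq:cond} holds, and privacy follows from Theorem~\ref{thm:convex}. With $N=\lceil8\ell/(\eta\gamma)\rceil$ we have $N+1\le8\ell\Tdr+2\le e^{\ell/4}$. By Lemma~\ref{lem:stab}(b), the laws of $W_T$ and $W_t$ are within total variation distance $e^{-\ell/4}\le1/n$ for all $t\ge T$.

Let $\Psi(w)=\E R_S(w+\mu U)+\frac\gamma2\|w\|^2$. On $\W$ it satisfies $R_S\le\Psi\le R_S+L\mu\sqrt d+\gamma D^2/2$. The update direction is unbiased for $\nabla\Psi$. By (F1) and the Cauchy--Schwarz inequality, its second moment is at most $C\Gamma L^2+d\sigma^2$. Expanding and telescoping the squared distance to a minimizer gives, for every $M\ge1$,
\[
\frac1M\sum_{t=T}^{T+M-1}\E\Psi(W_t)-\min_\W\Psi\le\frac{D^2}{2\eta M}+\frac\eta2\big(C\Gamma L^2+d\sigma^2\big).
\]
The oscillation of $R_S$ on $\W$ is at most $LD$. Letting $M\to\infty$, we obtain
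\[
\E R_S(W_T)-\min_\W R_S\le\frac{LD}n+L\mu\sqrt d+\frac{\gamma D^2}2+C\eta\Gamma L^2+\frac{\eta d\sigma^2}2 .
\]
Substituting the parameters completes the proof. \qedwhite

\end{document}
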